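\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[height=9.5in,width=7in]{geometry}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{prop}[theo]{\bf Proposition}
\newtheorem{cory}[theo]{\bf Corollary}
\newtheorem{lem}[theo]{\bf Lemma}
\newtheorem{defn}[theo]{\bf Definition}
\newcommand{\QED}{\hfill\rule{6pt}{6pt}\vspace{4mm}}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\Remark}{\medskip\noindent{\bf Remark:} }
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\begin{document}

\title{Extremal Boundary Conditions for Spectra of Tridiagonal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far boundary conditions can move the eigenvalues of the $N$ by $N$ tridiagonal
Toeplitz matrix with rows $(1,0,1)$. For separated boundary conditions with $m<N$ arbitrary
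complex parameters, all but $m$ eigenvalues lie in an ellipse with foci $\pm2$ that depends
only on $N$ and $m$. It is determined by the Perron root of an explicit matrix of order $m+1$.
If $N-m$ is odd, no smaller confocal ellipse works, and we find all extremal matrices. Each has
a Jordan block of size $m+1$ at an end of the minor axis. If $N-m$ is even and $m/N$ stays away
from $1$, the ellipse is optimal up to $O(m/N^3)$.

For the four-parameter matrices of size $n+1$ studied by Veerman, Hammond and Baldivieso, it
follows that the worst-case distance from $[-2,2]$ of the fifth farthest eigenvalue is
$(4\log n+\log\frac{32}{3})/n+O(n^{-2})$. We also give upper and lower bounds for the worst
case of the $j$-th farthest eigenvalue, for every $j>m$, with absolute constants.
\end{abstract}

\section{Introduction}
\label{chap:intro}

Let $J$ be the $N$ by $N$ matrix with ones directly above and below the diagonal and zeros
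elsewhere, and let $\e_k$ be the standard basis vectors. We study the complex matrices
\begin{equation}
A=J-\e_1\sum_{k=1}^{\ell}b_k\,\e_k^T-\e_N\sum_{k=1}^{\ell'}c_k\,\e_{N+1-k}^T\;.
\label{eq:Adef}
\end{equation}
They describe a chain with nearest neighbor coupling, closed by the condition
$v_0+\sum b_kv_k=0$ at one end and by a similar condition at the other. We call $m=\ell+\ell'$
the \emph{order} of the boundary conditions, and assume throughout that $1\le m<N$. The main
example is $\ell=\ell'=2$:
\begin{equation}
A=\begin{pmatrix}
-b_1&1-b_2&&&\\
1&0&1&&\\
&\ddots&\ddots&\ddots&\\
&&1&0&1\\
&&&1-c_2&-c_1
\end{pmatrix},\qquad N=n+1\;.
\label{eq:A4}
\end{equation}
Veerman, Hammond and Baldivieso \cite{VHB} fix the four parameters in (\ref{eq:A4}), subject to
a generic condition, and let $n$ grow. They show that at most four \emph{special} eigenvalues
stay away from $[-2,2]$. The other, \emph{regular}, eigenvalues lie within $O(n^{-1})$ of that
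segment and are determined up to $O(n^{-2})$. The constants, and the size from which the
estimates apply, depend on the parameters. So for a chain of given length it remains to be
decided how far a boundary condition can move a fifth eigenvalue.

To state the results, write $\lambda=z+z^{-1}$ and define the \emph{height} of $\lambda$ as
$\gamma(\lambda)=\big|\log|z|\big|$. The points of height $\gamma$ form the ellipse with foci
$\pm2$ and semi-axes $2\cosh\gamma$ and $2\sinh\gamma$. Let
$\gamma_1(A)\ge\dots\ge\gamma_N(A)$ be the heights of the eigenvalues of $A$. Eigenvalues and
roots are always counted with algebraic multiplicity. Put
\begin{equation*}
\Gamma_j=\sup\gamma_j(A)\;,
\end{equation*}
where the supremum is over all complex $b_k$ and $c_k$. One has $\Gamma_j=\infty$ for $j\le m$.

Our main result is that $\Gamma_{m+1}\le-\log\rho$, where $\rho$ is the positive number for
which the matrix
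\begin{equation*}
\left[\binom{M-s}{r}\binom{M-1-r-s}{m-r}\,\rho^{\,M-r-s}\right]_{r,s=0}^{m},\qquad M=2N+2\;,
\end{equation*}
has spectral radius $1$. Equality holds whenever $N-m$ is odd, and then the Perron vector gives
all extremal boundary conditions. When $N-m$ is even and $m/N$ stays away from 1, the two sides
differ by $O(m/N^3)$. For the matrices (\ref{eq:A4}), the worst-case distance of the fifth
eigenvalue from $[-2,2]$ is thus known exactly for every even $n\ge4$, and for both parities it
equals
\begin{equation}
\frac{4\log n+\log(32/3)}{n}+O(n^{-2})\;.
\label{eq:fifth}
\end{equation}
For all $m<j\le N$ we prove that
\begin{equation}
\frac{m}{2(N+1-m)}\,\log\frac{N}{\pi j}\;\le\;\Gamma_j\;\le\;
\frac{m}{2(N+1-m)}\,\log\frac{600N}{j}\;.
\label{eq:profile}
\end{equation}
The upper bounds need no restriction on the size of the parameters, no genericity, and no
assumption that $N$ is large. The same values $\Gamma_j$ apply to tridiagonal matrices with
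several arbitrary rows at each end (see the Appendix).

Special boundary values were solved explicitly in \cite{YC}, and a class of real ones was
studied in \cite{VH}. For \emph{real} parameters, at most $m$ eigenvalues leave $[-2,2]$ at
all. This is a case of Shohat's theorem on quasi-orthogonal polynomials \cite{Shohat}; see also
\cite{Stankov}. For complex parameters, the results we know of since \cite{VHB} keep the
perturbation fixed. In \cite{KS} limit spectra and outliers are found for block matrices. In
\cite{BGMS} a problem equivalent to $m=1$ with $0<|b_1|<1$ is treated. There the eigenvalues
are localized for $N\ge16/(1-|b_1|)^2$ and expanded up to $O(N^{-3})$. Our extremal boundary
conditions depend on $N$ and converge to values excluded in \cite{VHB} and \cite{BGMS}.

Two ideas that we use have precedents. Dividing by the factor that carries a chosen group of
roots, and then majorizing coefficients, is classical in the work of Montel and Van Vleck (see
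\cite{Marden}, chapter VIII). Roots of high multiplicity are known to be optimal in other
problems, such as root optimization under one affine constraint \cite{BGMO}. What gives an
exact answer here is that the reciprocal symmetry of the eigenvalue equation turns the
majorization into a Perron--Frobenius problem, and that for odd $N-m$ all the signs agree on
the imaginary axis.

Section \ref{chap:associated} extends the associated polynomial of \cite{VHB} to order $m$. In
section \ref{chap:extremal} we bound its $(m+1)$-th smallest root and find the cases of
equality. Section \ref{chap:radius} estimates $\rho$ and treats even $N-m$, and section
\ref{chap:remaining} deals with the other roots. The results are translated into statements
about $A$ in section \ref{chap:spectrum}. Section \ref{chap:applications} applies them to the
displacement of the whole spectrum and to unstable modes.

\section{The Associated Polynomial}
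\label{chap:associated}

\begin{defn}
Let $M=2N+2$, $b(z)=1+\sum b_kz^k$ and $c(z)=1+\sum c_kz^k$. The \underline{auxiliary}
polynomial $p$ and the \underline{associated} polynomial $H$ of $A$ are
\begin{equation*}
p(z)=b(z)c(z)=\sum_{r=0}^mp_rz^r\quad\mbox{and}\quad H(z)=p(z)-z^Mp(z^{-1})\;.
\end{equation*}
For $0<t<1$, let $Z(t)$ be the number of roots of $H$ in the disc $|z|\le t$.
\end{defn}

For the matrices (\ref{eq:A4}) these are the polynomials of \cite{VHB}, up to the sign of $H$.
Every polynomial $p$ of degree at most $m$ with $p(0)=1$ occurs. Indeed, it can be written as
$\prod_{k=1}^m(1-y_kz)$, and the factors can be shared between $b$ and $c$. We need the
relation between $H$ and the spectrum in a form that includes multiplicities.

\begin{prop}
$H(z)=z^N(1-z^2)\det\big((z+z^{-1})I-A\big)$.
\label{prop:det}
\end{prop}

\Proof Put $x=z+z^{-1}$ and $y=z^{N+1}$. We may assume $y^2\ne0,1$. Then
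$\det(xI-J)=(y^{-1}-y)/(z^{-1}-z)$. The $k$-th entries of $(xI-J)^{-1}\e_1$ and of
$(xI-J)^{-1}\e_N$ are
\begin{equation*}
\frac{y^{-1}z^k-yz^{-k}}{y^{-1}-y}\quad\mbox{and}\quad\frac{z^{-k}-z^k}{y^{-1}-y}\;.
\end{equation*}
Let a tilde denote evaluation at $z^{-1}$. The determinant formula for a perturbation of rank
two gives
\begin{equation*}
\det(xI-A)=\frac{\det(xI-J)}{(y^{-1}-y)^2}\,
\det\begin{pmatrix}y^{-1}b-y\tilde b&\tilde b-b\\ \tilde c-c&y^{-1}c-y\tilde c\end{pmatrix}
=\frac{y^{-1}p-y\tilde p}{z^{-1}-z}\;.
\end{equation*}
Now multiply by $y(z^{-1}-z)=z^N(1-z^2)$. \QED

Thus the roots of $H$ are $\pm1$ together with one pair $z,z^{-1}$ for each eigenvalue. In
particular $Z(t)\le N$, the numbers $\Gamma_j$ depend only on $N$, $m$ and $j$, and
\begin{equation}
\gamma_j(A)\ge-\log t\quad\Longleftrightarrow\quad Z(t)\ge j\;.
\label{eq:dictionary}
\end{equation}

\Remark If $p(z)=1-Lz^m$ and $L\to\infty$, then $H/L$ tends to $z^{M-m}-z^m$. So $m$ roots of
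$H$ tend to $0$, which shows that $\Gamma_m=\infty$.

\Remark In terms of Chebyshev polynomials of the second kind, the proposition reads
$\det(xI-A)=\sum_rp_rU_{N-r}(x/2)$. Our results therefore locate the zeros of complex linear
combinations of consecutive Chebyshev polynomials.

\section{Extremal Roots of the Associated Polynomial}
\label{chap:extremal}

\begin{defn}
Let $G(t)$ be the matrix with entries
\begin{equation*}
G_{rs}(t)=\binom{M-s}{r}\binom{M-1-r-s}{m-r}\,t^{\,M-r-s},\qquad0\le r,s\le m\;.
\end{equation*}
The \underline{critical radius} $\rho$ is the number in $(0,1)$ for which $G(\rho)$ has
spectral radius $1$. We put $\gamma_*=-\log\rho$, and let $w=(w_0,\dots,w_m)^T$ be the positive
vector with $G(\rho)w=w$ and $w_0=1$.
\label{def:G}
\end{defn}

These are well defined. Since $M>2m$, the entries of $G(t)$ are positive and strictly
increasing for $t>0$, and they vanish at $t=0$. So the spectral radius increases continuously
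and strictly from $0$. At $t=1$ it is at least $G_{mm}(1)=\binom{M-m}{m}>1$. The vector $w$
exists and is unique by the Perron--Frobenius theorem.

The sums in the next lemma are the Schur functions of hook shape (see \cite{Macdonald}, section
I.3). We include the short proof.

\begin{lem}
Let $K>m$, and let $\sum_{r=0}^mR_{r,K}\,z^r$ be the remainder of $z^K$ on division by
$q(z)=\prod_{k=0}^m(z-z_k)$. Then
\begin{equation*}
R_{r,K}=(-1)^{m-r}\sum_{\nu_0+\dots+\nu_m=K-r}\binom{\sigma(\nu)-1}{m-r}\,
z_0^{\nu_0}\cdots z_m^{\nu_m}\;,
\end{equation*}
where the $\nu_k$ are nonnegative integers and $\sigma(\nu)$ counts the nonzero ones. If all
$z_k$ equal $\zeta$, then $R_{r,K}=(-1)^{m-r}\binom Kr\binom{K-r-1}{m-r}\zeta^{K-r}$.
\label{lem:remainder}
\end{lem}

\Proof Let $e_j$ and $h_j$ be the elementary and the complete symmetric polynomials in
$z_0,\dots,z_m$. Then $q(z)=\sum_j(-1)^je_jz^{m+1-j}$, and for large $z$ we have
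$z^K/q(z)=\sum_{l\ge0}h_lz^{K-m-1-l}$. The remainder is $q$ times the part of this series with
$l\ge K-m$. Hence
\begin{equation*}
R_{r,K}=\sum_{j=0}^{m-r}(-1)^je_j\,h_{K-r-j}\;.
\end{equation*}
The monomial with exponent $\nu$ occurs $\binom{\sigma(\nu)}{j}$ times in $e_jh_{K-r-j}$. The
first formula now follows from the identity
$\sum_{j=0}^d(-1)^j\binom\sigma j=(-1)^d\binom{\sigma-1}{d}$, valid for $\sigma\ge1$.

If all $z_k$ equal $\zeta$, the remainder is the Taylor polynomial
$\sum_{l\le m}\binom Kl\zeta^{K-l}(z-\zeta)^l$. Its coefficient of $z^r$ is
$\binom Kr\zeta^{K-r}\sum_{j=0}^{m-r}(-1)^j\binom{K-r}{j}$, and the same identity applies. \QED

\begin{theo}
$H$ has at most $m$ roots in the open disc $|z|<\rho$. It has more than $m$ roots in the closed
disc $|z|\le\rho$ if and only if $N-m$ is odd and
\begin{equation}
p(z)=\sum_{r=0}^mw_r(\omega z)^r\quad\mbox{with}\quad\omega=\pm i\;.
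\label{eq:extremal}
\end{equation}
In that case the only root in the closed disc is $\omega\rho$, and its multiplicity is exactly
$m+1$.
\label{thm:extremal}
\end{theo}

\Proof We have $H(z)=\sum_rp_rz^r-\sum_sp_sz^{M-s}$, and all exponents $M-s$ exceed $m$. So
$\prod_{k=0}^m(z-z_k)$ divides $H$ if and only if
\begin{equation}
p_r=\sum_{s=0}^mR_{r,M-s}\,p_s\qquad(0\le r\le m)\;.
\label{eq:system}
\end{equation}
Suppose this holds with $|z_k|\le\rho$ for all $k$. By Lemma \ref{lem:remainder} the monomials
in $R_{r,M-s}$ have coefficients of one sign. Hence $|R_{r,M-s}|$ is at most its value at
$z_0=\dots=z_m=\rho$, which is $G_{rs}(\rho)$. Therefore
\begin{equation}
|p_r|\;\le\;\sum_s|R_{r,M-s}|\,|p_s|\;\le\;\sum_sG_{rs}(\rho)\,|p_s|\;.
\label{eq:chain}
\end{equation}
Sum these inequalities against a positive left eigenvector of $G(\rho)$ for the eigenvalue $1$.
The two outer sums agree, so every inequality in (\ref{eq:chain}) is an equality. As $p_0=1$,
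it follows that $|p_r|=w_r>0$ for all $r$, and then that $|R_{r,M-s}|=G_{rs}(\rho)$ for all $r$
and $s$.

Take $r=m$ and $s=0$. The number $R_{m,M}$ is the sum of all $\binom Mm$ monomials of degree
$M-m$ in the $z_k$, and its modulus is $\binom Mm\rho^{M-m}$. So these monomials are all equal
and have modulus $\rho^{M-m}$. Comparing $z_0^{M-m}$ with $z_0^{M-m-1}z_k$ shows that
$z_0=\dots=z_m=\omega\rho$ for some $\omega$ with $|\omega|=1$. This proves the first
assertion.

For these $z_k$, equation (\ref{eq:system}) reads
\begin{equation*}
p_r=(-1)^{m-r}\omega^{M-r}\sum_sG_{rs}(\rho)\,\omega^{-s}p_s\;.
\end{equation*}
Since the first inequality in (\ref{eq:chain}) is an equality, all $\omega^{-s}p_s$ have the
same argument as $p_0=1$. Thus $p_s=\omega^sw_s$. For this $p$, equation (\ref{eq:system}) is
equivalent to $(-1)^{m-r}\omega^{M-2r}=1$ for $0\le r\le m$. Because $m\ge1$, that holds if and
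only if $\omega^2=-1$ and $(-1)^{m+N+1}=1$. This proves both directions of the second
assertion.

Finally, let $p$ be as in (\ref{eq:extremal}). We have shown that any $m+1$ roots in the closed
disc are all equal to $\omega\rho$. The multiplicity is not larger than $m+1$, because
\begin{equation*}
H^{(m+1)}(\omega\rho)=-\omega^{M-m-1}\sum_sw_s\,\frac{(M-s)!}{(M-s-m-1)!}\,\rho^{M-s-m-1}\ne0\;.
\end{equation*}
\QED

\section{The Critical Radius}
\label{chap:radius}

In this section we fix $\alpha_0<1$ and assume that $m\le\alpha_0N$ and that $N$ is large.
Implied constants depend only on $\alpha_0$ unless stated otherwise. We put $\kappa=m/N^2$, so
that $\kappa\le1/N$.

Writing out the binomial coefficients gives
\begin{equation}
G_{rs}(t)=(m+1)\binom mr\binom{M-s}{m+1}\,\frac{t^{\,M-r-s}}{M-r-s}\;.
\label{eq:cauchy}
\end{equation}
The numbers $(M-r-s)^{-1}=\int_0^1x^{M-r-s-1}dx$ form a positive definite Gram matrix. So for
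$t>0$, the matrix $G(t)$ is conjugate by a diagonal matrix to a positive definite one. Its
eigenvalues and principal minors are therefore positive. The next lemma shows that one
eigenvalue dominates.

\begin{defn}
Let $T(t)$ be the trace of $G(t)$, and $S(t)$ the sum of its principal $2$ by $2$ minors. For
$t>0$, let $X_t$ be the random variable that equals $M-2r$ with probability $G_{rr}(t)/T(t)$.
\end{defn}

\begin{lem}
Uniformly in $t>0$ we have $\Var X_t=O(m)$ and $S(t)=O(\kappa)\,T(t)^2$. Moreover,
$T(\rho)=1+O(\kappa)$.
\label{lem:rankone}
\end{lem}

\Proof By (\ref{eq:cauchy}),
\begin{equation*}
\sum_{r=0}^m(M-2r)\,G_{rr}(1)\,x^{M-m-1-r}=
\frac1{m!}\,\frac{d^{m+1}}{dx^{m+1}}\Big[x^{M-m}(1+x)^m\Big]\;.
\end{equation*}
By Rolle's theorem this polynomial has only real roots. Hence so does
$\sum_r(M-2r)G_{rr}(t)x^r$, which is then a product of $m$ linear factors with positive
coefficients. Its normalized coefficients are thus the law of a sum of $m$ independent
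variables with values in $\{0,1\}$, and this law has variance at most $m/4$. The probabilities
$G_{rr}(t)/T(t)$ exceed those of this law by a factor of at most
$M/(M-2m)\le1/(1-\alpha_0)$. So $\Var X_t\le m/(1-\alpha_0)$. Again by (\ref{eq:cauchy}),
\begin{equation*}
S(t)=\sum_{r<s}G_{rr}(t)G_{ss}(t)\,\frac{(r-s)^2}{(M-r-s)^2}\le
\frac{T(t)^2\,\Var X_t}{4(M-2m)^2}=O(\kappa)\,T(t)^2\;.
\end{equation*}
The eigenvalues of $G(\rho)$ lie in $(0,1]$ and one of them is $1$. So $T(\rho)\ge1$, and the
sum of their squares satisfies $T(\rho)^2-2S(\rho)\le T(\rho)$. Dividing by $T(\rho)^2$ gives
$0\le1-1/T(\rho)=O(\kappa)$. \QED

\begin{prop}
i: For fixed $m$ and $N\to\infty$ we have $w_r\to\binom mr$ and, with a constant depending on
$m$,
\begin{equation*}
\gamma_*=\frac{m\log(4N)-\log m!}{2N+2-m}+O(N^{-2})\;.
\end{equation*}
ii: Let $\eta(x)=x\log x$, with $\eta(0)=0$. If $N\to\infty$ and $m/N\to\alpha\in(0,1)$, then
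\begin{equation*}
\gamma_*\to\max_{0\le x\le\alpha}
\frac{\eta(2-x)-\eta(x)-\eta(\alpha-x)-\eta(2-\alpha-x)}{2-2x}\;.
\end{equation*}
\label{prop:size}
\end{prop}

\Proof The largest diagonal entry of $G(\rho)$ lies between $1/(m+1)$ and $1$. Hence
\begin{equation}
0\le\gamma_*-\max_r\frac{\log G_{rr}(1)}{M-2r}\le\frac{\log(m+1)}{M-2m}\;.
\label{eq:diagonal}
\end{equation}
Part ii follows by applying Stirling's formula to
\begin{equation*}
G_{rr}(1)=\frac{M-m-r}{M-2r}\cdot\frac{(M-r)!}{r!\,(m-r)!\,(M-m-r)!}\;.
\end{equation*}

Now fix $m$. Then $G_{rs}(1)=\binom mr\frac{(2N)^m}{m!}(1+O(N^{-1}))$, and (\ref{eq:diagonal})
gives $\gamma_*=O(N^{-1}\log N)$. So
\begin{equation*}
T(\rho)=\frac{(2N)^m}{m!}\,\rho^{M-m}(\rho+\rho^{-1})^m\big(1+O(N^{-1})\big)
=\frac{(4N)^m}{m!}\,\rho^{M-m}\big(1+O(N^{-1})\big)\;.
\end{equation*}
Comparison with Lemma \ref{lem:rankone} gives the formula for $\gamma_*$. Since $\rho\to1$, we
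also have $G_{rs}(\rho)/G_{0s}(\rho)\to\binom mr$ for every $s$. Together with $G(\rho)w=w$ and
$w_0=1$, this gives $w_r\to\binom mr$. \QED

For even $N-m$, no $m+1$ roots fit in the critical disc. The next result shows that they fit in
a slightly larger one.

\begin{theo}
Let $N-m$ be even, $m\le\alpha_0N$, and $N$ large. There is a complex number $\zeta$ with
\begin{equation*}
\log|\zeta|=-\gamma_*+O(m/N^3)\quad\mbox{and}\quad\arg\zeta=O(N^{-1})\;,
\end{equation*}
such that every neighborhood of $i\zeta$ contains at least $m+1$ roots of $H$ for some boundary
condition.
\label{thm:even}
\end{theo}

\Proof Allow complex arguments in $G$ and $T$. Each principal minor of $G(\zeta)$ is a positive
multiple of a power of $\zeta$, so its modulus is the corresponding minor of $G(|\zeta|)$. The
principal minors of $G(|\zeta|)$ of size $k$ add up to the $k$-th elementary symmetric function
of its eigenvalues, which are positive. It follows that
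\begin{equation*}
\big|\det(I+G(\zeta))-1-T(\zeta)\big|\le S(|\zeta|)\,e^{T(|\zeta|)}\;.
\end{equation*}
Let $\mu\in[M-2m,M]$ be the mean of $X_\rho$, and put $\zeta=\rho e^{u/\mu}$ with $|u|\le4$.
The variable $(X_\rho-\mu)/\mu$ is $O(1)$, has mean zero, and has variance $O(\kappa)$. So by
Lemma \ref{lem:rankone},
\begin{equation*}
T(\zeta)=T(\rho)\,e^u\;\mathbb E\,e^{u(X_\rho-\mu)/\mu}=e^u+O(\kappa)\;.
\end{equation*}
In particular $T(|\zeta|)=O(1)$ and $S(|\zeta|)=O(\kappa)$. Thus
$\det(I+G(\zeta))=1+e^u+O(\kappa)$. By Rouch\'e's theorem this function has a zero
$u=i\pi+O(\kappa)$. The corresponding $\zeta$ has the stated modulus and argument.

Choose $v\ne0$ with $G(\zeta)v=-v$, and put $p_r=i^rv_r$. For $z_0=\dots=z_m=i\zeta$, Lemma
\ref{lem:remainder} gives
\begin{equation*}
\sum_sR_{r,M-s}\,p_s=(-1)^{m+N+1}\,i^r\sum_sG_{rs}(\zeta)\,v_s=p_r\;.
\end{equation*}
This is (\ref{eq:system}), so $(z-i\zeta)^{m+1}$ divides the nonzero polynomial
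$p(z)-z^Mp(z^{-1})$. If $p_0\ne0$, divide $p$ by $p_0$. If $p_0=0$, first replace $p_0$ by a
small nonzero number. By Hurwitz's theorem, $m+1$ roots remain close to $i\zeta$. \QED

\section{The Remaining Roots of the Associated Polynomial}
\label{chap:remaining}

We return to arbitrary $1\le m<N$. Fix $t\in(0,1)$ and put $\epsilon=t^{(M-2m)/m}$. We give an
example with roughly $N\epsilon/\pi$ or more roots in $|z|\le t$, and then show that, beyond
the first $m$ roots, this order cannot be exceeded.

\begin{prop}
If $p(z)=(1+iz/t)^m$, then $Z(t)>N\epsilon/\pi-1$.
\label{prop:lower}
\end{prop}

\Proof We have $H(it\zeta)=P(\zeta)-\omega Q(\zeta)$, where $\omega=i^M$ and
\begin{equation*}
P(\zeta)=(1-\zeta)^m,\qquad Q(\zeta)=\epsilon^m\zeta^{M-m}(1+t^2\zeta)^m\;.
\end{equation*}
Let $\zeta=e^{i\theta}$. As $|\theta|$ runs from $0$ to $\pi$, $|P|$ increases and $|Q|$
decreases. They are equal at one value $|\theta|=\theta_0$, which lies in $(0,\pi/2)$. There
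$\theta_0\ge|1-e^{i\theta_0}|=\epsilon|1+t^2e^{i\theta_0}|\ge\epsilon$.

Assume first that $P-\omega Q$ has no zero on the unit circle. On the arc
$|\theta|\le\theta_0$ the argument of $Q$ increases by at least $2\theta_0(M-m)$. On the
complementary arc the argument of $P$ increases. On each arc, $P-\omega Q$ is its dominant term
times a factor with positive real part, whose argument changes by less than $\pi$. By the
argument principle,
\begin{equation*}
Z(t)>\frac{\theta_0(M-m)}{\pi}-1\ge\frac{N\epsilon}{\pi}-1\;.
\end{equation*}
This count is valid for every $\omega$ of modulus $1$ with at most two exceptions. Since roots
depend continuously on $\omega$ and the disc is closed, it holds for the exceptions as well.
\QED

\begin{theo}
For every boundary condition, $Z(t)\le\max\{m,\,600N\epsilon\}$.
\label{thm:upper}
\end{theo}

\Proof Since $Z(t)\le N$, we may assume that $\epsilon\le1/100$, and also that $Z(t)>m$. Put
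$t_+=te^{m/M}$ and $\delta=6t\epsilon$. Then $4\delta\le t/4$, and $t_+<1$ because
$t^{M/m}\le\epsilon<1/e$. Write
\begin{equation*}
p(z)=\prod_{k=1}^m(1-y_kz),\qquad H=p\,(1-f),\qquad
f(z)=z^{M-m}\prod_{k=1}^m\frac{z-y_k}{1-y_kz}\;.
\end{equation*}
Let $a_k=\bar y_k$ if $|y_k|\le1$, and $a_k=1/y_k$ otherwise. For $|z|\le1$, the $k$-th factor
in the last product has modulus at most $2/|z-a_k|$. Moreover, every root of $p$ in $|z|\le1$
is one of the $a_k$. As $2t_+^{(M-m)/m}\le2et\epsilon\le\delta$, we obtain
\begin{equation}
|f(z)|\le\prod_{k=1}^m\frac{\delta}{|z-a_k|}\qquad\mbox{for }|z|\le t_+\;.
\label{eq:fbound}
\end{equation}
By Chebyshev's theorem, a monic polynomial of degree $m$ has modulus at least $2\delta^m$
somewhere on any closed interval of length $4\delta$. Apply this to $\prod_k(\tau-|a_k|)$. We
find that every such interval in $(0,t_+]$ contains a \emph{good} radius $\tau$, by which we
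mean that $p\ne0$ and $|f|\le1/2$ on $|z|=\tau$. Rouch\'e's theorem gives $Z(\tau)\le m$ for
good $\tau$. Since $Z(t)>m$, the interval $[t,t_+]$ must be shorter than $4\delta$. Hence
\begin{equation}
m/M\le24\epsilon\;.
\label{eq:short}
\end{equation}

Now choose a good radius $t_-\in[t-4\delta,t]$. Then $\log(t/t_-)\le32\epsilon$, and so
$\log(t_+/t_-)\le56\epsilon$ by (\ref{eq:short}). Let $\Lambda(\tau)$ be the mean of
$\log|1-f^2|$ over $|z|=\tau$. The function $1-f^2$ is a polynomial multiple of $H$ divided by
$p^2$, and $p^2$ has at most $2m$ roots. Jensen's formula therefore gives
\begin{equation}
\Lambda(t_+)-\Lambda(t_-)\ge Z(t)\log\frac{t_+}{t}-2m\log\frac{t_+}{t_-}
\ge\frac mM\,Z(t)-112\,m\epsilon\;.
\label{eq:jensen}
\end{equation}

We bound the left side from above. On $|z|=t_+$ we use $\log|1-f^2|\le\log(1+|f|^2)$. On
$|z|=t_-$, where $|f|\le1/2$, we use $-\log|1-f^2|\le2\log(1+|f|^2)$. By (\ref{eq:fbound}),
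\begin{equation*}
\log(1+|f|^2)\le\sum_{k=1}^m\log\Big(1+\frac{\delta^2}{|z-a_k|^2}\Big)\;.
\end{equation*}
On both circles $|z|\ge3t/4$. So $|z-a_k|\ge3t|\theta|/(4\pi)$, where $\theta\in[-\pi,\pi]$ is
the angle between $z$ and a ray from $0$ that contains $a_k$. The mean of each summand is thus
at most
\begin{equation*}
\frac1{2\pi}\int_{-\infty}^{\infty}\log\Big(1+\frac{(8\pi\epsilon)^2}{\theta^2}\Big)d\theta
=8\pi\epsilon\;.
\end{equation*}
Hence $\Lambda(t_+)-\Lambda(t_-)\le24\pi m\epsilon$. With (\ref{eq:jensen}) and $M\le3N$, this
gives $Z(t)\le(112+24\pi)M\epsilon\le600N\epsilon$. \QED

\section{Eigenvalues of $A$}
\label{chap:spectrum}

We now collect the results. Recall that $\gamma_*$ is given by Definition \ref{def:G}, and that
Proposition \ref{prop:size} describes its size.

\begin{cory}
Let $1\le m<N$.\\
i: Every matrix (\ref{eq:Adef}) has at most $m$ eigenvalues outside the closed ellipse
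$\{\lambda:\gamma(\lambda)\le\gamma_*\}$.\\
ii: If $N-m$ is odd, then $\Gamma_{m+1}=\gamma_*$. The supremum is attained precisely by the
matrices whose auxiliary polynomial is (\ref{eq:extremal}). Such a matrix has the eigenvalue
$-2\omega\sinh\gamma_*$ with a single Jordan block, of size $m+1$. Its other eigenvalues lie
strictly inside the ellipse.\\
iii: If $N-m$ is even and $m\le\alpha_0N$ with $\alpha_0<1$, then
$\gamma_*-Cm/N^3\le\Gamma_{m+1}\le\gamma_*$, where $C$ depends only on $\alpha_0$.\\
iv: The inequalities (\ref{eq:profile}) hold for all $m<j\le N$.
\label{cor:main}
\end{cory}

\Proof By (\ref{eq:dictionary}), parts i and ii restate Theorem \ref{thm:extremal}, except for
the claim that there is only one Jordan block. Let $z=\omega\rho$, so that
$z+z^{-1}=-2\omega\sinh\gamma_*$. The interior rows of $A$ force an eigenvector to have the
form $v_k=a_+z^k+a_-z^{-k}$, and the first row then says that $a_+b(z)+a_-b(z^{-1})=0$. Here
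$b(z^{-1})\ne0$, because $p(z^{-1})=\sum w_r\rho^{-r}>0$. So the eigenspace has dimension one.

Part iii follows from Theorem \ref{thm:even} for large $N$. The finitely many other pairs
$(N,m)$ are covered by enlarging $C$.

For the upper bound in part iv, suppose $\gamma_j(A)>0$ and take $t=e^{-\gamma_j(A)}$. Then
$m<j\le Z(t)$, so Theorem \ref{thm:upper} gives $j\le600N\epsilon$, which is the bound. The
lower bound is trivial if $\pi j\ge N$. Otherwise choose $t$ so that $\epsilon=\pi j/N$. Then
Proposition \ref{prop:lower} gives $Z(t)\ge j$. \QED

Let $d_1(A)\ge\dots\ge d_N(A)$ be the distances of the eigenvalues from $[-2,2]$. They are
controlled by the heights, because for real $\theta$ and $\gamma\ge0$
\begin{equation}
|2\cos(\theta\pm i\gamma)-2\cos\theta|^2=4(\cosh\gamma-1)^2\cos^2\theta
+4\sinh^2\gamma\,\sin^2\theta\le4\sinh^2\gamma\;.
\label{eq:distance}
\end{equation}

\begin{cory}
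Let $n\ge4$. Every matrix (\ref{eq:A4}) satisfies $d_5(A)\le2\sinh\gamma_*$, and for even $n$
this bound is attained. As $n\to\infty$ through all integers, $\sup_Ad_5(A)$ is given by
(\ref{eq:fifth}). As $n\to\infty$ through even integers, the parameters of the extremal
matrices with given $\omega=\pm i$ satisfy $b_1,c_1\to2\omega$ and $b_2,c_2\to-1$.
\label{cor:five}
\end{cory}

\Proof The first assertion follows from (\ref{eq:distance}) and Corollary \ref{cor:main}, since
the extremal eigenvalue is purely imaginary. Proposition \ref{prop:size} with $m=4$ and $N=n+1$
shows that $2\sinh\gamma_*$ equals (\ref{eq:fifth}). For large odd $n$, Theorem \ref{thm:even}
gives five eigenvalues arbitrarily close to $i\zeta+(i\zeta)^{-1}$. The imaginary part of this
number has modulus $(|\zeta|^{-1}-|\zeta|)\cos(\arg\zeta)=2\sinh\gamma_*+O(n^{-2})$. Finally,
the polynomial (\ref{eq:extremal}) tends to $(1+\omega z)^4$, so $b$ and $c$ both tend to
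$(1+\omega z)^2$. \QED

Thus the factor $\log n$ already occurs for matrices with bounded entries. The hypothesis of
\cite{VHB} does not remove it either. That hypothesis holds whenever $p$ has no roots on the
unit circle, and such $p$ are dense.

\Remark The smallest case, $n=4$, can be done by hand. By the second remark of section
\ref{chap:associated}, the characteristic polynomials are the monic quintics with mean zero for
the weight $\sqrt{4-x^2}$. The quintic $(x-\lambda)^5$ is one of them exactly when
$\lambda^5+10\lambda^3+10\lambda=0$. So the maximum of $d_5(A)$ is $\sqrt{5+\sqrt{15}}$.

\Remark We have not determined $\Gamma_{m+1}$ exactly for even $N-m$, nor the best constants
inside the logarithms in (\ref{eq:profile}).

\section{Applications}
\label{chap:applications}

\subsection*{Displacement of the Spectrum}

The eigenvalues of $J$ are $\lambda_k^0=2\cos\frac{\pi k}{N+1}$. The next result pairs them
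with those of $A$, uniformly in the boundary conditions. Its proof uses the classical fact that
the roots of a polynomial with few terms are evenly distributed in angle (see \cite{Hayman}).

\begin{theo}
The eigenvalues of any matrix (\ref{eq:Adef}) can be numbered so that
\begin{equation*}
|\lambda_k-\lambda_k^0|\le2\sinh\gamma(\lambda_k)+\frac{(2m+1)\pi}{N+1}\qquad(1\le k\le N)\;.
\end{equation*}
If $m\le N/2$ and the $m$ eigenvalues of largest height are omitted, the sum of
$|\lambda_k-\lambda_k^0|$ over the other $k$ is at most $Cm$, where $C$ is an absolute constant.
\end{theo}

\Proof Write $\lambda_k=2\cos(\theta_k\pm i\gamma(\lambda_k))$ with
$0\le\theta_1\le\dots\le\theta_N\le\pi$. Take $\phi\in(0,\pi)$ different from all $\theta_k$.
The sector $|\arg z|<\phi$ contains $1+2\,\#\{k:\theta_k<\phi\}$ roots of $H$. On each of its
two rays, $\operatorname{Re}H$ is a nonzero real polynomial in $|z|$ with at most $2m+2$ terms.
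By Descartes' rule it has at most $2m+1$ positive zeros. So the argument of $H$ changes by at
most $(2m+2)\pi$ along each ray. As $H$ has degree $M$, the argument principle gives
\begin{equation*}
\big|\,1+2\,\#\{k:\theta_k<\phi\}-M\phi/\pi\,\big|\le2m+2\;.
\end{equation*}
Letting $\phi$ tend to $\theta_k$ from both sides gives $|M\theta_k/\pi-2k|\le2m+1$. (If
$\theta_k$ is $0$ or $\pi$, the missing inequality is trivial.) Together with
(\ref{eq:distance}), this proves the first assertion.

If $m\le N/2$ and $j>m$, then (\ref{eq:profile}) gives
$\gamma_j(A)\le\frac mN\log\frac{600N}{j}$. These bounds are at most an absolute constant, and
their sum over $j$ is $O(m)$. The second assertion follows. \QED

For the matrices (\ref{eq:A4}), all but four eigenvalues therefore move by at most
$4n^{-1}\log n+O(n^{-1})$. By Corollary \ref{cor:five} the constant $4$ cannot be lowered. The
theorem also shows that whenever $m=o(N)$, the eigenvalues of $A$ have the same limiting
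distribution as those of $J$, however large the boundary entries are.

\subsection*{Unstable Modes}

It is shown in \cite{VHB} that a special eigenvalue can destabilize the chain
$\ddot x=(A-2I)x$. We can now bound the number of rapidly growing modes. An eigenvalue
$\lambda=2\cosh(\gamma+i\theta)$ with $\gamma\ge0$ contributes the exponents
$\pm\sqrt{\lambda-2}$, whose real parts are $\pm2\sinh\frac\gamma2\cos\frac\theta2$. So for
every boundary condition, at most $m$ exponents have real part larger than
$2\sinh\frac{\gamma_*}2$. For odd $N-m$, the extremal matrices have $m+1$ exponents with real
part $\sqrt2\sinh\frac{\gamma_*}2$.

For the first order system $\dot x=iAx$ the factor $\sqrt2$ between these bounds disappears. At
most $m$ exponents have real part larger than $2\sinh\gamma_*$. For odd $N-m$, the choice
$\omega=i$ in (\ref{eq:extremal}) gives $m+1$ exponents equal to that number.

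\section{Appendix: Tridiagonal Boundary Layers}
\label{chap:appendix}

For $\ell>2$ the matrix (\ref{eq:Adef}) need not be tridiagonal. One can instead keep the
tridiagonal form and change more rows.

\begin{prop}
Let $k,k'\ge1$ and $m=2(k+k')<N$. Let $B$ range over the complex tridiagonal $N$ by $N$
matrices that agree with $J$ outside the first $k$ and the last $k'$ rows. Then
$\sup_B\gamma_j(B)=\Gamma_j$ for every $j$.
\end{prop}

\Proof Let $D$ be the characteristic polynomial of the leading $k$ by $k$ block of $B$. Let $F$
be $B_{k,k+1}$ times the characteristic polynomial of the leading $k-1$ by $k-1$ block. Define
$D'$ and $F'$ in the same way at the other end. With $K=N-k-k'$ and $u_l=U_l(x/2)$, expansion of
the determinant gives
\begin{equation*}
\det(xI-B)=DD'\,u_K-(FD'+DF')\,u_{K-1}+FF'\,u_{K-2}\;.
\end{equation*}
Put $x=z+z^{-1}$, so that $u_l=(z^{-l-1}-z^{l+1})/(z^{-1}-z)$. We obtain the formula of
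Proposition \ref{prop:det} for $B$, with
\begin{equation*}
b(z)=z^k\big(D(x)-zF(x)\big)\quad\mbox{and}\quad c(z)=z^{k'}\big(D'(x)-zF'(x)\big)\;.
\end{equation*}
These are polynomials with constant term $1$ and of degrees at most $2k$ and $2k'$. Hence
$\gamma_j(B)\le\Gamma_j$.

For the converse, consider all pairs $(D,F)$ with $D$ monic of degree $k$ and $\deg F<k$. The
affine map $(D,F)\mapsto b$ is injective, because an identity $D_0(x)=zF_0(x)$ forces
$F_0=D_0=0$, as one sees on replacing $z$ by $z^{-1}$. By dimension, it is onto the polynomials
$b$ of degree at most $2k$ with $b(0)=1$. For a dense set of pairs, the Euclidean algorithm
lowers the degree by exactly one at each step. Its steps then form a three-term recurrence,
which defines $k$ tridiagonal rows with the given $D$ and $F$. The same holds at the other end.
So a dense set of polynomials $p$ is realized, and $\gamma_j$ depends continuously on $p$. \QED

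\Remark The two ends must be kept separate. An entry in position $(1,N)$ of $J$ subtracts a
constant from the characteristic polynomial, and as that entry grows, all $N$ eigenvalues tend
to infinity.

\begin{thebibliography}{99}

\bibitem{BGMS} C. Bernardin, S. M. Grudsky, E. A. Maximenko, A. Soto-Gonz\'alez,
\emph{Eigenvalues of one family of tridiagonal skew-self-adjoint Toeplitz matrices with complex
perturbations on the corner}, arXiv:2605.05669 (2026).

\bibitem{BGMO} V. D. Blondel, M. G\"urb\"uzbalaban, A. Megretski, M. L. Overton,
\emph{Explicit solutions for root optimization of a polynomial family with one affine
constraint}, IEEE Trans. Automat. Control 57 (2012), 3078--3089.

\bibitem{Hayman} W. K. Hayman, \emph{Angular value distribution of power series with gaps},
Proc. London Math. Soc. (3) 24 (1972), 590--624.

\bibitem{KS} L. Koekenbier, H. Schulz-Baldes, \emph{Local perturbations of block Toeplitz
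matrices}, arXiv:2506.12757 (2025).

\bibitem{Macdonald} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed.,
Oxford University Press, 1995.

\bibitem{Marden} M. Marden, \emph{Geometry of Polynomials}, 2nd ed., Amer. Math. Soc., 1966.

\bibitem{Shohat} J. Shohat, \emph{On mechanical quadratures, in particular, with positive
coefficients}, Trans. Amer. Math. Soc. 42 (1937), 461--496.

\bibitem{Stankov} D. Stankov, \emph{On linear combinations of Chebyshev polynomials},
arXiv:1311.2230 (2013).

\bibitem{VH} J. J. P. Veerman, D. K. Hammond, \emph{Tridiagonal matrices and boundary
conditions}, arXiv:1408.1145 (2014).

\bibitem{VHB} J. J. P. Veerman, D. K. Hammond, P. E. Baldivieso, \emph{Spectra of tridiagonal
matrices}, arXiv:1801.04977; published as \emph{Spectra of certain large tridiagonal matrices},
Linear Algebra Appl. 548 (2018), 123--147.

\bibitem{YC} W.-C. Yueh, S. S. Cheng, \emph{Explicit eigenvalues and inverses of tridiagonal
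Toeplitz matrices with four perturbed corners}, ANZIAM J. 49 (2008), 361--387.

\end{thebibliography}

\end{document}
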